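# Determinizing Existentially Bounded Communicating Automata Whose Loops Have Sinks

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Message sequence charts; communicating automata; determinization; Zielonka's theorem; automata learning**

***Abstract*—This paper asks when a message-passing system can do without guessing. The model is that of communicating finite-state machines (CFMs) over finite message sequence charts, with reliable FIFO channels and finitely many control messages. Universally bounded CFMs are known to be determinizable, while existentially bounded ones in general are not. We prove that an existentially bounded CFM can be determinized whenever each connected component of the communication graph of each loop has a sink, i.e., a process reachable from all others. No weaker condition on these graphs suffices. In particular, existentially bounded CFMs with two processes, or on a unidirectional ring or pipeline, are determinizable, although their channels may grow without limit. For a known existential bound, the languages satisfying the sink condition can be learned with deterministic CFMs as hypotheses.**

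## I. Introduction

Scenario-based design turns a global description of a protocol into one automaton per process. The description consists of message sequence charts (MSCs), and the result is a communicating finite-state machine (CFM). General synthesis procedures let the processes guess information, attach it to their messages, and verify it later. A legal scenario is then accepted only if all guesses happen to be right. A machine that is to be executed, or used to check observed executions, should not depend on such luck.

Bollig, Katoen, Kern, and Leucker [5] infer CFMs from scenarios by learning a regular set of linearizations and passing it to a synthesis theorem. For *universally bounded* systems, where every schedule respects a channel bound, they obtain deterministic CFMs. This rests on the message-passing version [11], [12] of Zielonka's theorem [14].

Universal bounds already exclude a producer that streams to a consumer. Such systems are only *existentially bounded*: each scenario has some schedule that respects a bound. Here the synthesis theorem [8] yields nondeterministic machines, and determinization is impossible in general [9]. A recent account of HMSC realizability still obtains deterministic machines only under universal bounds [4].

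We show that channel growth is not the obstacle. In a universally bounded system, every process of a connected repeated interaction hears, directly or indirectly, from every other. It turns out to be enough that *one* of them, a *sink*, hears from all the others. Different loops may have different sinks, loops may be nested and share processes, and a sink never has to reply. The contributions are as follows.

(i) An existentially bounded CFM whose loop graphs all have a sink is effectively equivalent to a deterministic CFM (Theorem 2). The new machine uses no additional message exchanges. It is correct on all MSCs, including those that violate the existential bound.

(ii) Every connected graph without a sink is the only loop graph of some existentially 1-bounded CFM that cannot be determinized (Theorem 3).

(iii) For a known existential bound, the languages in (i) are learnable with deterministic hypotheses (Theorem 4).

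The universally bounded theorem is a special case of (i), and its proof is not used here. We claim no elementary bound on the size of the deterministic CFM, which also need not be deadlock-free.

*Organization of this paper.* Section II fixes the models and defines loop graphs. Section III identifies properties that deterministic machines can evaluate. Section IV proves the determinization theorem and Section V its optimality. Section VI gives applications, including learning. Related work and open questions follow.

## II. MSCs, Communicating Automata, and Loop Graphs

### A. Message Sequence Charts

Fix nonempty finite sets $Proc$ of processes and $Msg$ of messages. The set $Ch$ of *channels* consists of the pairs $(p,q)$ of distinct processes. The alphabet $Act$ contains the send actions $!(p,q,m)$, executed by $p$, and the receive actions $?(q,p,m)$, executed by $q$. Both are *on* the channel $(p,q)$. We write $ch(w)$ for the set of channels used by a word $w$.

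A word is *well-formed* if it can be executed with FIFO channels that are empty at the start and at the end. It is *$B$-bounded* if no channel ever holds more than $B$ messages during this execution.

The *MSC* of a well-formed word is the tuple of its projections to the processes, called *timelines*. The word is a *linearization* of this MSC. Occurrences of actions are *events*, and the $i$-th send on a channel *matches* the $i$-th receive on it.

For a set $L$ of MSCs, $Lin_B(L)$ denotes its set of $B$-bounded linearizations. The set $L$ is *existentially $B$-bounded* if each of its MSCs has a $B$-bounded linearization. It is *universally $B$-bounded* if all its linearizations are $B$-bounded.

### B. Communicating Finite-State Machines

We use the model of [5]. A *CFM* has a finite transition system and a set of final states for each process, together with a set of global initial states. Each transition carries an action and a *control message* from a finite set.

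A run on an MSC consists of one path per process, labeled by that process's timeline. The paths start in a global initial state, and matching events carry the same control message. The run accepts if all paths end in final states. A CFM is existentially or universally bounded if its set of accepted MSCs is.

A CFM is *deterministic* if two conditions hold:

- A local state and a send action determine the control message and the next state.
- A local state, a receive action, and the received control message determine the next state.

**Definition 1 (Monitor)** *A* monitor *is a deterministic CFM with a single global initial state and total transition functions, without final states. It has exactly one run on every MSC $M$. The tuple of local states reached is denoted $fin(M)$. The monitor* decides *$L$ if $L=\{M \mid fin(M)\in F\}$ for some set $F$ of tuples.*

A monitor deciding $L$ gives a deterministic CFM accepting $L$. For each $g\in F$, take a disjoint copy of the monitor in which $g_p$ is the only final state of $p$. The several initial states thus serve only to express the acceptance condition.

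We use the following result of Genest, Kuske, and Muscholl.

**Theorem 1 ([8])** *For an existentially $B$-bounded set $L$ of MSCs, the following are effectively equivalent: $L$ is accepted by a CFM; $Lin_B(L)$ is regular; $L$ is definable in monadic second-order logic (MSO) over MSCs.*

### C. Loop Graphs

A nonempty set $\Gamma$ of channels is a directed graph on the set $P(\Gamma)$ of its endpoints. *Connected* always refers to the underlying undirected graph. A *sink* of $\Gamma$ is a process that every process of $P(\Gamma)$ can reach by a directed path. A sink may have outgoing channels.

A finite automaton is *trim* if each state lies on an accepting path. A *loop* is a nonempty path that ends in its first state. Suppose a trim automaton accepts only well-formed words. Two words reaching the same state have a common completion, so each state determines the *length* of every channel. In particular, a loop has equally many sends and receives on each channel.

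**Definition 2 (Loop graph)** *Let $L$ be the language of an existentially $B$-bounded CFM, and let $\mathcal D_L$ be the trim minimal DFA of $Lin_B(L)$. The* loop graphs *of $L$, and of the CFM, are the connected components of the sets $ch(v)$, where $v$ is a loop of $\mathcal D_L$.*

Loop graphs are computable. Indeed, $\Gamma$ is the channel set of a loop iff, after deleting the transitions outside $\Gamma$, some strongly connected component of $\mathcal D_L$ uses all channels of $\Gamma$.

**Example 1** *Let $p$ repeatedly send a job to each of $q_1$ and $q_2$, and let both pass each result to $r$, which reads them in turn. The channels are not universally bounded, but $r$ is a sink. Without the messages to $r$, the loop graph has no sink.*

The next lemma allows the sink condition to be checked on other presentations of $L$. It also shows that loop graphs do not depend on $B$.

**Lemma 1** *Let $L$ be as in Definition 2. Let $\mathcal C$ be a trim finite automaton that accepts only linearizations of MSCs in $L$, and at least one for each. Then every loop graph of $L$ is the channel set of a loop of $\mathcal C$.*

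*Proof:* Let $\Delta$ be a component of $ch(v)$, where $v$ is a loop of $\mathcal D_L$ and $uv^*w\subseteq Lin_B(L)$. Let $v_1$ consist of the actions of $v$ on $\Delta$, and $v_2$ of the others. These words share no process and no channel, so $uv_1^nv_2^nw\in Lin_B(L)$ for all $n$. Hence a power of $v_1$ labels a loop, and we may assume $ch(v)=\Delta$.

Let $\mathcal C$ accept a linearization $x_n$ of the MSC of $uv^nw$. The channel lengths along $x_n$ are bounded independently of $n$. For a prefix of $x_n$ and $p\in P(\Delta)$, let $n_p$ count the copies of $v$ that $p$ has completed.

If $v$ has $k$ sends on $(p,q)\in\Delta$, the prefix has $kn_p+O(1)$ sends and $kn_q+O(1)$ receives on this channel. By connectivity, all the $n_p$ differ by $O(1)$. Therefore a factor of $x_n$ that avoids some channel of $\Delta$ has bounded length.

At most $|uw|$ actions of $x_n$ lie outside $\Delta$. So, as $n$ grows, $x_n$ has arbitrarily many consecutive factors with channel set exactly $\Delta$. Two of their boundaries carry the same state of $\mathcal C$. ■

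## III. Visible Properties

Append an end marker to each timeline. *Positions* are events and end markers. We freely use the effective equivalence of MSO and finite automata on words.

**Definition 3 (Visible property)** *A property $\psi$ of positions is* visible *if there are a monitor and MSO formulas $\psi_{p,g}(x)$, one for each process $p$ and each tuple $g$ of local states, such that the following holds. In every MSC $M$ with $fin(M)=g$, the formula $\psi_{p,g}$ defines $\psi$ on the timeline of $p$, labeled by the transitions that the monitor takes there.*

A visible property may thus depend on the future of its own timeline.

**Lemma 2** *The following properties are effectively visible:*

a) *being an event with a given action, and being an end marker;*

b) *any property defined by an MSO formula on the position's own timeline, with visible properties as unary predicates;*

c) *being a receive whose matching send has a given visible property $\psi$.*

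*Proof:* Part a) is immediate. For b), take the product of the monitors and substitute the formulas.

For c), consider a channel $(p,q)$. Each $\psi_{p,g}$ defines a regular language of labeled timelines with one marked position. Choose a morphism $h$ into a finite monoid that recognizes all these languages.

Extend the monitor so that $p$ stores the $h$-value of its unmarked transitions since its last send to $q$. At a send to $q$, it multiplies this value by that of the current transition, once unmarked and once marked. It transmits both results and resets its stored value.

Process $q$ receives pairs $(x_1,x_1'),\dots,(x_n,x_n')$. Let $y$ be the value finally stored at $p$, multiplied by the value of the end marker. Whether the $i$-th send has $\psi$ is determined by $g$ and the product
$$x_1\cdots x_{i-1}\,x_i'\,x_{i+1}\cdots x_n\,y .$$
Both $g$ and $y$ can be read from the final tuple of the extended monitor. For fixed $g$ and $y$, the condition is regular on the marked timeline of $q$. ■

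A *cut* $D$ of an MSC selects one position $D_p$ on each timeline. The events before these positions are *done*. The *initial cut* selects the first positions. A property of cuts is *visible* if it is a Boolean combination of *atoms* "$D_p$ has $\psi$", with $\psi$ visible.

**Lemma 3** *For every visible property $\varphi$ of cuts, one can construct a monitor that decides the set of MSCs whose initial cut satisfies $\varphi$.*

*Proof:* Take a common monitor for the atoms. For each of its atoms and each tuple $g$, process $p$ also runs on its transitions a DFA for the sentence "the first position satisfies $\psi_{p,g}$". The final tuple reveals the correct $g$ and the verdicts of these DFAs. ■

## IV. Determinizing Communicating Finite-State Machines

**Theorem 2** *Let $L$ be the language of an existentially $B$-bounded CFM. If every loop graph of $L$ has a sink, then one can construct from $\mathcal D_L$ a monitor that decides $L$. In particular, $L$ is accepted by a deterministic CFM.*

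We will show that "from this cut, the MSC can be scheduled along an accepting path" is a visible property. Single steps, unions, and concatenations are easy. The difficulty is iteration, which involves unboundedly many intermediate cuts.

The sink of a loop will quantify over these cuts on its own timeline. For this, it must be able to point to all positions of a consistent cut by following messages backwards. It cannot do so for every cut. Lemma 9 shows that it can do so often enough, using a fixed finite set of pointers.

Throughout the section, $L$ is as in Theorem 2 and, without loss of generality, nonempty.

### A. Schedules

Order the processes linearly. Two words are *independent* if no process acts in both and no channel is used by both. The next lemma adapts Ochmański's use of lexicographic normal forms [13].

**Lemma 4** *One can construct a trim DFA $\mathcal B$ with the following properties.*

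(B1) *It accepts a subset of $Lin_B(L)$ that contains a linearization of every MSC in $L$.*

(B2) *If a path is labeled $uv$, with $u,v$ nonempty and independent, then the process of the first action of $u$ is smaller than that of the first action of $v$.*

(B3) *The channel set of every loop has a sink.*

*Proof:* The words with no factor violating (B2) form a regular language. Intersect it with $\mathcal D_L$ by the product construction and trim the result.

Compare the $B$-bounded linearizations of an MSC lexicographically by their sequences of processes. Swapping adjacent independent factors preserves the MSC and the bound. Hence the least such linearization has no violating factor, which gives (B1).

Suppose that $ch(v)$ is disconnected for a loop $v$. Then $v^n$ splits into at least $n$ blocks, belonging alternately to one component and to the remaining ones. By (B2), the first processes of these blocks strictly increase. This is impossible for large $n$. So $ch(v)$ is connected and is a loop graph of $L$, which gives (B3). ■

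A cut *fits* a state $s$ of $\mathcal B$ if, on each channel, the number of done sends minus the number of done receives is the length determined by $s$.

Let $D$ fit $s$. A path $\pi$ from $s$ is *executable* at $D$ if, for each $p$, its actions of $p$ are those of the consecutive events starting at $D_p$. Advancing over these events gives a cut $D\pi$, which fits the last state of $\pi$.

A *segment* is a path executed in this way in some MSC, which need not belong to $L$. We identify its letters with events and order them as in the path. A path or segment is *over* $\Gamma$ if it uses only channels of $\Gamma$.

Factors of segments are segments. Matching inside a segment can be read from the path: a receive from a channel of current length $\ell$ matches the $\ell$-th last send on that channel.

### B. Rounds and Ticks

Let $\Delta$ be a nonempty set of channels. A *$\Delta$-round* is a path that uses every channel of $\Delta$, and possibly others. Let $r_\Delta(\pi)$ be the largest number of disjoint factors of $\pi$ that are $\Delta$-rounds.

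For events $e,f$ of a segment, let $d_\Delta(e,f)$ be the value of $r_\Delta$ on the factor strictly between them. Then
$$d_\Delta(e,g)\le d_\Delta(e,f)+d_\Delta(f,g)+1,\qquad d_{\Delta'}\le d_\Delta\ \text{ for }\Delta\subseteq\Delta'.$$
Put $b=2B+1$, and let $|\mathcal B|$ be the number of states of $\mathcal B$.

**Lemma 5**

a) *A segment with $b$ actions on a channel contains a send on it, and its first such send is received within the segment.*

b) *Let $n\ge|\mathcal B|$ and $r_\Delta(\pi)\ge n^{|Ch|}$. Then $\pi$ has a factor $y$ such that $\Delta'=ch(y)$ contains $\Delta$, has a sink, and satisfies $r_{\Delta'}(y)\ge n$.*

*Proof:* a) At most $B$ receives match sends before the segment, and at most $B$ sends are pending at its end. So the segment contains a matching pair. The claim follows from the FIFO order.

b) Split $\pi$ into $n$ factors, each with at least $n^{|Ch|-1}$ $\Delta$-rounds. If all have channel set $ch(\pi)$, take $y=\pi$. Otherwise, repeat the argument in a factor with a smaller channel set. These sets contain $\Delta$, so there are at most $|Ch|-1$ descents.

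Two of the $n+1$ boundaries in the final splitting carry the same state. Thus $\Delta'$ is the channel set of a loop, and (B3) applies. ■

Call a visible property $\psi$ of the events of one process *$\Delta$-sparse* if, for some constant $C$, every segment with $C$ events having $\psi$ is a $\Delta$-round. In that case, any segment $\pi$ has fewer than $C(r_\Delta(\pi)+1)$ such events.

Properties can be relayed along channels. Let $\psi$ be a visible property of events of $p$, and let $c=(p,q)$. A receive on $c$ has the property $\psi^c$ if its send is the first send on $c$ strictly after some $\psi$-event. Iterating defines $\psi^\rho$ for a directed path $\rho$ of channels starting at $p$. For the empty path, $\psi^\rho=\psi$. These properties are visible by Lemma 2.

**Lemma 6**

a) *A segment with $k$ $\psi$-events has at most $k+|\rho|(B+1)$ $\psi^\rho$-events.*

b) *If $\rho$ lies in $\Delta$, a segment consisting of a $\psi$-event followed by $b|\rho|$ $\Delta$-rounds contains a $\psi^\rho$-event.*

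*Proof:* By induction, it suffices to treat one channel $c$. At most $B$ of the $\psi^c$-events have their send before the segment. If $s<s'$ are successive sends of the remaining ones, there is a $\psi$-event $f$ with $s\le f<s'$. This gives a). Part b) follows from Lemma 5a). ■

For each $\Delta$ that has a sink, fix a sink $z_\Delta$. For each $p\in P(\Delta)$, fix a simple directed path $\rho_\Delta(p)$ in $\Delta$ from $p$ to $z_\Delta$.

For $c=(p,q)\in\Delta$, an *echo of $c$* is an event of $z_\Delta$ with the property obtained by relaying "is a receive on $c$" along $\rho_\Delta(q)$. Divide the timeline of $z_\Delta$, from left to right, into shortest blocks that contain an echo of every channel of $\Delta$. An incomplete block may remain. The last events of the complete blocks are the *$\Delta$-ticks*.

**Lemma 7** *Being a $\Delta$-tick is visible and $\Delta$-sparse. Moreover, there is a constant $C$ such that every segment with $C$ $\Delta$-rounds contains a $\Delta$-tick.*

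*Proof:* Visibility follows from Lemma 2b). A segment with $k$ ticks contains at least $k-1$ echoes of each $c\in\Delta$. By Lemma 6a), it uses $c$ once $k$ is large.

Conversely, a segment with sufficiently many $\Delta$-rounds contains an echo of each channel, by Lemmas 5a) and 6b). The block containing its first event of $z_\Delta$ is then completed within the segment. ■

### C. Addressing a Cut

A cut deep inside a long repetition of a smaller interaction offers nothing to point to. We first find a place that avoids this situation. A *$\Delta$-interruption* is an event of a process in $P(\Delta)$ on a channel outside $\Delta$.

**Lemma 8** *Let $\Gamma$ be connected. Every segment over $\Gamma$ with $2b+1$ $\Gamma$-rounds has an event $t$ with the following property: for every nonempty $\Delta\subsetneq\Gamma$, the segment contains a $\Delta$-interruption $f$ with $d_\Delta(t,f)<b$.*

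*Proof:* Write the segment as $\pi_1\pi_2\pi_3$, where $\pi_2$ is a $\Gamma$-round and $\pi_1,\pi_3$ each contain $b$ $\Gamma$-rounds. Let $y$ be the shortest suffix of $\pi_2$ that is a $\Gamma$-round, and let $t$ be its first event. The channel of $t$ does not occur again in $y$.

Fix $\Delta$, and let $g$ be the first event of $y$ on a channel outside $\Delta$. Either $g=t$, or the channel of $t$ belongs to $\Delta$. In both cases $d_\Delta(t,g)=0$. If $g$ is an interruption, we are done.

Otherwise, the process of $g$ lies outside $P(\Delta)$. Let $h$ be the first event of a process in $P(\Delta)$ after $g$. It exists because $\pi_3$ uses $\Delta$. No action on $\Delta$ occurs between $g$ and $h$, so $d_\Delta(t,h)=0$. If $h$ is an interruption, we are again done.

Assume it is not. Since $\Gamma$ is connected, some channel of $\Gamma\setminus\Delta$ has an endpoint in $P(\Delta)$. By Lemma 5a), $\pi_1$ contains an interruption. Let $f$ be the last interruption before $g$.

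The factor after $f$, up to and including $h$, contains no interruption. It is therefore an alternation of two kinds of maximal blocks: events of $P(\Delta)$, all on $\Delta$, and events of other processes, none on $\Delta$. Consecutive blocks are independent, and $h$ alone forms the last block.

Apply (B2) to each suffix of a block followed by the next block. Every process acting in a block is smaller than the first process of the next one. Hence the process of $h$ does not act between $f$ and $h$. By Lemma 5a), $d_\Delta(f,h)<b$.

If $f$ precedes $t$, this gives $d_\Delta(t,f)<b$. Otherwise $f$ lies between $t$ and $g$, and $d_\Delta(t,f)=0$. ■

An *address* is a finite sequence of moves of two kinds:

- go to the last earlier event of the same process that has a given visible property;
- go from a receive to its matching send.

An address $\alpha$ is a partial function on events. By Lemma 2, "$\alpha(e)$ is defined and has $\psi$" is a visible property of $e$ whenever $\psi$ is visible.

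**Lemma 9 (Addressing)** *Let $\Gamma$ have a sink. One can compute a number $R$ and a finite set $A$ of addresses such that every segment over $\Gamma$ with $R$ $\Gamma$-rounds has a factor $\beta$ satisfying the following:*

- *the last event $e$ of $\beta$ is a $\Gamma$-tick;*
- *for every $p\in P(\Gamma)$, the first event of $p$ in $\beta$ exists and equals $\alpha_p(e)$ for some $\alpha_p\in A$.*

*Proof:* In this proof, all bounds and finite lists are computable from $\mathcal B$ and $B$. They do not depend on $R$, the MSC, or the segment.

Each event we select will be preceded in the segment by boundedly many $\Gamma$-rounds. After such an event we will need only boundedly many further $\Delta$-rounds, for sets $\Delta\subseteq\Gamma$. Every $\Gamma$-round is a $\Delta$-round. So all the factors below exist once $R$ is chosen large enough at the end.

Apply Lemma 8 to the shortest prefix with $2b+1$ $\Gamma$-rounds, and obtain $t$. Fix $p\in P(\Gamma)$, and let $x_0$ be the first event of $p$ from $t$ on. We construct events $x_0,x_1,\dots$ and sets $\Delta_0\subsetneq\Delta_1\subsetneq\cdots\subseteq\Gamma$ such that:

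1) $x_i$ belongs to a process of $P(\Delta_i)$, does not precede $t$, and has bounded $d_{\Delta_i}(t,x_i)$;

2) $x_i$ has a $\Delta_i$-sparse property $\psi_i$ from a finite list;

3) $x_0=\alpha(x_i)$ for an address $\alpha$ from a finite list.

Let $\Delta_0$ consist of the channel of $x_0$, and let $\psi_0$ be "is an event of $p$ on this channel". Condition 1) follows from Lemma 5a). The other two are immediate.

*Moving to a tick.* Suppose $x_i$ is given, and let $q$ be its process. Choose a constant $n\ge|\mathcal B|$ with $n\ge b|Proc|+C$ for all the constants $C$ in the second assertion of Lemma 7.

Consider the shortest factor directly after $x_i$ that has $n^{|Ch|}$ $\Delta_i$-rounds. By Lemma 5b), it contains a factor $y$ whose channel set $\Delta\supseteq\Delta_i$ has a sink and satisfies $r_\Delta(y)\ge n$.

By Lemma 5a), $y$ contains a chain of messages along $\rho_\Delta(q)$, each sent after the previous one is received. By Lemma 7, we can also find a $\Delta$-tick $x'$ in $y$ after this chain.

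Starting from $x'$, traverse $\rho_\Delta(q)$ backwards. For each channel, move to the last earlier receive on it and then to the matching send. By the FIFO order, each message visited is the corresponding message of the chain or a later one. We therefore arrive at an event of $q$ inside $y$.

Since $\psi_i$ is $\Delta_i$-sparse, boundedly many moves to the previous $\psi_i$-event lead from there to $x_i$. Thus $x'$ satisfies 3). Moreover, $d_\Delta(t,x')\le d_{\Delta_i}(t,x')$ is bounded. If $\Delta=\Gamma$, the construction stops with $x'$.

*Gaining a channel.* Suppose $\Delta\ne\Gamma$. By the choice of $t$, there is a $\Delta$-interruption $f$ with $d_\Delta(t,f)<b$. Let $q'$ be its process and $c\in\Gamma\setminus\Delta$ its channel. Let $\chi$ be the property "is an event of $q'$ on $c$", relayed along $\rho_\Delta(q')$.

By Lemma 6b), the segment contains a $\chi$-event $f'$ with bounded $d_\Delta(f,f')$. Hence $d_\Delta(f',x')$ is bounded. Both events belong to $z_\Delta$. By Lemma 7, at most $J$ $\Delta$-ticks lie strictly between them, for a constant $J$.

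Put $x_{i+1}=x'$ and $\Delta_{i+1}=\Delta\cup\{c\}$. Let $\psi_{i+1}$ say:

> this event is a $\Delta$-tick, and at most $J$ $\Delta$-ticks lie strictly between it and some $\chi$-event.

This property is visible and holds at $x_{i+1}$. It remains to show that it is $\Delta_{i+1}$-sparse.

Consider a segment with $k$ such events. For large $k$, it is a $\Delta$-round by Lemma 7. Except for the first $J+1$ and the last $J+1$ of them, all these events have their witnessing $\chi$-event inside the segment. One $\chi$-event witnesses at most $2J+3$ ticks. So the segment has at least $(k-2J-2)/(2J+3)$ $\chi$-events. By Lemma 6a), it uses $c$ when $k$ is large.

*Conclusion.* The sets $\Delta_i$ grow strictly. After at most $|\Gamma|$ steps, the construction therefore stops at a $\Gamma$-tick $e_p$. This tick addresses $x_0$, and $d_\Gamma(t,e_p)$ is bounded.

Do this for every $p\in P(\Gamma)$, with the same $t$, and let $e$ be the last of the ticks $e_p$. By Lemma 7, each $e_p$ is reached from $e$ by boundedly many moves to the previous $\Gamma$-tick. Take for $\beta$ the factor from $t$ to $e$. ■

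### D. Moving a Cut

Let $\Psi$ be a finite set of visible properties. A *$\Psi$-path* is a path of $\mathcal B$ whose letters are annotated with subsets of $\Psi$. It is executable at a cut if the underlying path is, and each annotation lists exactly the properties in $\Psi$ of the corresponding event.

**Lemma 10** *Let $K$ be a regular set of $\Psi$-paths starting in a state $s$, and let $\varphi$ be a visible property of cuts. One can construct a visible property $\langle K\rangle\varphi$ such that, in every MSC and for every cut $D$ that fits $s$,*
$$D\models\langle K\rangle\varphi\iff\text{some }\pi\in K\text{ is executable at }D\text{ and }D\pi\models\varphi .$$

*Proof:* The cases $K=\emptyset$ and $K=\{\epsilon\}$ are trivial. For a single annotated transition of process $p$, test its action and annotation at $D_p$. Then evaluate $\varphi$ with each atom about $D_p$ shifted to the next position. Unions correspond to disjunctions. If all paths of $K_1$ end in the state where those of $K_2$ start, put $\langle K_1K_2\rangle\varphi=\langle K_1\rangle\langle K_2\rangle\varphi$.

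We now use induction on the size of a set $\Gamma$ containing all channels used in $K$. The induction covers all $\Psi$, $s$, and $\varphi$ simultaneously. The case $\Gamma=\emptyset$ has been treated. Below, rounds and ticks refer to $\Gamma$.

Let $\mathcal K$ be a trim DFA for $K$, with initial state $k_0$. By taking a product with $\mathcal B$, assume that each state of $\mathcal K$ determines the current state of $\mathcal B$.

*Boundedly many rounds.* Suppose $r_\Gamma\le N$ on $K$. Cutting off shortest rounds from the left writes each path as
$$y_0a_1y_1\cdots a_jy_j,\qquad j\le N,$$
where the $a_i$ are single letters and each $y_i$ avoids some channel of $\Gamma$.

Distinguish the possible letters, avoided channels, and intermediate states of $\mathcal K$. This expresses $K$ as a finite union of products of single letters and regular sets over proper subsets of $\Gamma$. The induction hypothesis applies.

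If $\Gamma$ has no sink, Lemma 5b) shows that $r_\Gamma$ is bounded on $K$. So assume from now on that $\Gamma$ has a sink, and write $z=z_\Gamma$.

*Beacons.* Take $R$ and $A$ from Lemma 9. We may assume that $\Psi$ contains "is a tick" and all properties occurring in $A$. Otherwise, enlarge $\Psi$ and extend the annotations in $K$ in all possible ways.

For a tuple $\alpha\in A^{P(\Gamma)}$ and $j\ge1$, an *$(\alpha,j)$-beacon* is a $\Psi$-path with two properties:

- exactly $j$ of its letters, including the last, are annotated as ticks;
- for each $p\in P(\Gamma)$, evaluating $\alpha_p$ inside the path leads from its last letter to its first letter of $p$.

The evaluation uses the annotations and the channel lengths. Hence the $(\alpha,j)$-beacons form an MSO-definable, and thus regular, set. The factor supplied by Lemma 9 is a beacon, since addresses move only backwards.

Conversely, suppose an $(\alpha,j)$-beacon is executable at $D'$ and ends in the event $e$. Then
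$$e\text{ is the }j\text{-th tick from }D'_z\text{ on, and }D'_p=\alpha_p(e)\text{ for all }p\in P(\Gamma).\tag{1}$$

Put $N=2R+1$. By Lemma 7, there is a bound $J$ on the number of ticks in a segment with at most $N$ rounds. A *label* is a triple $\sigma=(k,\alpha,j)$ consisting of a state of $\mathcal K$, a tuple in $A^{P(\Gamma)}$, and a number $1\le j\le J$.

For a state $k$, a label $\sigma'=(k',\alpha',j')$, and $\ell\le J$, define two regular sets. Both contain only $\Psi$-paths over $\Gamma$ that start in the state of $\mathcal B$ determined by $k$ and have at most $N$ rounds.

- $K(k,\sigma',\ell)$ consists of the paths $y\beta$ with exactly $\ell$ tick annotations, where $y$ leads $\mathcal K$ from $k$ to $k'$ and $\beta$ is an $(\alpha',j')$-beacon.
- $K(k)$ consists of the paths leading $\mathcal K$ from $k$ to a final state.

The bounded case provides the visible properties
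$$\theta(k,\sigma',\ell)=\langle K(k,\sigma',\ell)\rangle\,\mathit{true},\qquad \theta(k)=\langle K(k)\rangle\varphi .$$

*A certificate on the timeline of $z$.* Let $D[\alpha,e]$ be the cut obtained from $D$ by replacing $D_p$ with $\alpha_p(e)$ for all $p\in P(\Gamma)$. It is defined when each $\alpha_p(e)$ is an event of $p$.

A *certificate* for $D$ consists of ticks $e_1<\dots<e_n$, with $n\ge1$, and labels $\sigma_i=(k_i,\alpha^i,j_i)$. All cuts $D^i=D[\alpha^i,e_i]$ must be defined, and the following must hold:

(C1) For some $\ell\le J$, $e_1$ is the $\ell$-th tick from $D_z$ on, and $D\models\theta(k_0,\sigma_1,\ell)$.

(C2) For each $i<n$ there is $\ell\le J-j_i$ such that $e_{i+1}$ is the $\ell$-th tick after $e_i$, and $D^i\models\theta(k_i,\sigma_{i+1},j_i+\ell)$.

(C3) $D^n\models\theta(k_n)$.

Define $\langle K\rangle\varphi$ to say that $\theta(k_0)$ holds or a certificate exists. We prove that this property is complete, sound, and visible.

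*Completeness.* Let $\pi\in K$ be executable at $D$, with $D\pi\models\varphi$. If it has fewer than $R$ rounds, $\theta(k_0)$ holds.

Otherwise, divide $\pi$ into shortest blocks with $R$ rounds and a remainder with fewer. Choose a beacon $\beta_i$ in the $i$-th block by Lemma 9. Write $\pi=y_0y_1\cdots y_n$, where $y_i$ begins with $\beta_i$ for $i\ge1$.

The paths $y_i\beta_{i+1}$ and $y_n$ have at most $N$ rounds. Let $e_i$ be the last event of $\beta_i$. Label it with the state of $\mathcal K$ before $\beta_i$ and the parameters of $\beta_i$. Then $D^i=Dy_0\cdots y_{i-1}$, and (C1)–(C3) hold.

*Soundness.* Let $D$ fit $s$. If $\theta(k_0)$ holds, there is nothing to prove. Given a certificate, we show the following by induction on $i$:

> $D^i=D\pi_i$ for an executable path $\pi_i$ leading $\mathcal K$ from $k_0$ to $k_i$, and $e_i$ is the $j_i$-th tick from $D^i_z$ on.

Condition (C1) gives a path $y\beta$ executable at $D$. Its last event is the $\ell$-th tick from $D_z$ on, which is $e_1$. By (1), the cuts $Dy$ and $D^1$ agree on $P(\Gamma)$. They agree elsewhere because $y$ is over $\Gamma$. The assertion about $j_1$ is also part of (1).

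Assume the claim for $i<n$. Then $D^i$ fits the state determined by $k_i$, so the property in (C2) has its intended meaning at $D^i$. It gives an executable path $y\beta$ whose last event is the $(j_i+\ell)$-th tick from $D^i_z$ on. This is the $\ell$-th tick after $e_i$, namely $e_{i+1}$. By (1) again, $D^iy=D^{i+1}$, and the claim holds for $i+1$.

Finally, (C3) extends $\pi_n$ to a path of $K$ after which $\varphi$ holds.

*Visibility.* The properties $\theta$ contain finitely many atoms. Distinguish cases according to $\sigma_1$, the number $\ell$ in (C1), and the truth values at $D$ of the atoms about processes outside $P(\Gamma)$. These truth values and the test $\theta(k_0,\sigma_1,\ell)$ are visible properties of $D$.

In each case, "$D[\alpha,e]$ is defined and satisfies $\theta$" is a Boolean combination of statements "$\alpha_p(e)$ is defined and has $\psi$". It is therefore a visible property of $e$.

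The remaining requirements on a certificate form an MSO formula on the timeline of $z$. It has the free variable $D_z$ and one existential set variable per label. By Lemma 2b), it is visible. ■

*Proof of Theorem 2:* Let $K$ be the set of accepting paths of $\mathcal B$, and let $\varphi$ say that every $D_p$ is an end marker. The initial cut of any MSC $M$ fits the initial state of $\mathcal B$. It satisfies $\langle K\rangle\varphi$ iff $\mathcal B$ accepts a word whose projections are the timelines of $M$. By (B1), this holds iff $M\in L$. Lemma 3 gives the monitor. ■

## V. Sinks Are Necessary

The counterexample lets two processes that do not hear from each other mark positions of a common stream. An obstacle of this kind underlies the separation in [9]. We show that it arises in every connected graph without a sink.

**Theorem 3** *Let $\Gamma$ be a connected set of channels without a sink. There is an existentially 1-bounded CFM whose only loop graph is $\Gamma$ and which is equivalent to no deterministic CFM.*

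*Proof:* There are distinct strongly connected components $T_1,T_2$ of $\Gamma$ that no channel of $\Gamma$ leaves. Choose $t_1\in T_1$, $t_2\in T_2$, and $m\in Msg$.

Let $v$ send and immediately receive $m$ once on each channel of $\Gamma$, in a fixed order. Let $a$ be the word $!(t_1,t_2,m)\,!(t_2,t_1,m)$, and let $a'$ consist of the two matching receives. These two channels lie outside $\Gamma$.

Let $L$ be the set of MSCs of the words in $v^*av^*a'$. All these words are 1-bounded.

A CFM accepts $L$ as follows. Each process of $P(\Gamma)$ repeats its part of $v$, sending and expecting control message 0. At a guessed moment between two repetitions, it executes its part of $a$, if any, and switches to control message 1. After further repetitions, it ends with its part of $a'$.

In an accepting run, the endpoints of each channel agree on both numbers of repetitions. By connectivity, all processes of $P(\Gamma)$ agree. So the CFM accepts exactly $L$. As $L$ is infinite, it has a loop graph, and by Lemma 1 this can only be $\Gamma$.

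Suppose a deterministic CFM accepts $L$. For $0\le i\le n$, choose an accepting run on $v^iav^{n-i}a'$. Just before $a'$, only two messages are pending. For large $n$, there are therefore $i\ne j$ whose runs have the same initial state and the same configuration at this point.

The processes outside $T_1\cup T_2$ have the same timelines in both runs and receive only from each other. By determinism, they take the same transitions and send the same control messages. Before $a'$, neither of $T_1,T_2$ receives anything from the other.

We may thus combine the transitions of $T_1$ from the first run with those of $T_2$ from the second. The combined run reaches the same configuration and accepts after $a'$. In its MSC, $t_1$ makes its extra send after $i$ repetitions and $t_2$ after $j$. This MSC is not in $L$, a contradiction. ■

Theorems 2 and 3 together give the classification.

**Corollary 1** *Let $\mathcal G$ be a family of connected sets of channels. All existentially bounded CFMs with loop graphs in $\mathcal G$ are determinizable iff every member of $\mathcal G$ has a sink.*

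## VI. Applications

### A. Determinizable Classes

A *high-level MSC* (HMSC) is a finite automaton whose transitions carry nonempty MSCs, which are concatenated timeline by timeline.

**Corollary 2** *Each of the following is decided by a monitor:*

a) *the language of an existentially bounded CFM in which each process sends on at most one channel;*

b) *the language of an HMSC in which the channel set of every cycle has a sink;*

c) *every MSO-definable subset of a language satisfying the hypotheses of Theorem 2;*

d) *the language of a universally bounded CFM.*

*Proof:* We check the sink condition in each case.

a) Following the unique outgoing edges from a process leads to a terminal strongly connected component. Adjacent processes lead to the same one. So every connected subgraph has a sink.

b) The cycles have connected communication graphs, i.e., the HMSC is globally cooperative. By [8], its language is accepted by an existentially bounded CFM. Replace each label by a linearization, trim, and apply Lemma 1.

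c) Let $L'\subseteq L$ be the subset. It is a CFM language by Theorem 1. If $v$ is a loop of $\mathcal D_{L'}$, then $uv^*w\subseteq Lin_B(L)$ for some $u,w$. Hence a power of $v$ labels a loop of $\mathcal D_L$.

d) By Lemma 1, each loop graph is $ch(v)$ for a loop $v$ of $\mathcal D_L$. If it were not strongly connected, some strongly connected component would have an outgoing channel but no incoming one. Its processes could execute arbitrarily many copies of $v$ ahead of the others. This contradicts the universal bound. ■

Part d) recovers the theorem of [11], [12] for finite MSCs. Part a) covers unidirectional rings, pipelines, trees directed towards their root, and all systems with two processes. Theorem 3 applies to $\{(p,q),(p,r)\}$. So two is the largest number of processes for which all existentially bounded CFMs are determinizable.

### B. Learning Deterministic CFMs

As in [5], a teacher classifies MSCs and answers equivalence queries with a counterexample MSC. We use Angluin's algorithm L* [2]. For a regular target whose minimal complete DFA has $n$ states, it proposes at most $n$ minimal DFAs, each with at most $n$ states. Its number of membership queries is polynomial in $n$, the alphabet size, and the length of the longest counterexample.

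**Theorem 4** *Fix $B$. There is a learner for the languages of existentially $B$-bounded CFMs whose loop graphs all have a sink, such that every hypothesis is a deterministic CFM of this class.*

*Let $n$ be the size of the minimal complete DFA of $Lin_B(L)$ for the target $L$, and let $m$ be the size of the teacher's largest counterexample. The learner asks at most $n$ equivalence queries. Its number of membership queries is polynomial in $n$, $m$, and $|Act|$.*

*Proof:* Run L* on $Lin_B(L)$. Answer negatively for words that are not well-formed or not $B$-bounded. For other words, present their MSC to the teacher.

Each proposed DFA $\mathcal H$ first undergoes the two tests from the proof of Theorem 7 in [5]. They check that $\mathcal H$ accepts only $B$-bounded well-formed words, and that it treats all $B$-bounded linearizations of an MSC alike. A failure yields a counterexample of polynomial length, after at most one membership query.

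If both tests succeed, check the sink condition. Suppose a loop $v$ of the trimmed $\mathcal H$ has a component without a sink, and $uv^*w\subseteq L(\mathcal H)$. We can choose $|u|,|w|\le n$. We can also choose $|v|\le 2n|Ch|$, by concatenating one short loop within $ch(v)$ for each of its channels.

Query $uv^iw$ for $i=0,1,\dots$ until the answer is negative. This happens for some $i<n$. Otherwise the target DFA would accept all these words, since every state it reaches on $uv^*$ is reached with $i<n$. A power of $v$ would then label a loop of $\mathcal D_L$, contrary to the assumption on $L$. Return the rejected word to L*.

If all tests succeed, submit the deterministic CFM that Theorem 2 constructs from $\mathcal H$. Both it and the target are existentially $B$-bounded. So any counterexample MSC has a $B$-bounded linearization, which is a counterexample for L*.

All counterexamples have length polynomial in $n$, $m$, and $|Act|$. The bounds now follow from those of L*. ■

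These bounds concern the queries. They do not cover the time needed to construct the deterministic CFMs.

## VII. Related Work

*Deterministic synthesis.* Zielonka [14] distributes regular trace languages over deterministic processes whose shared actions pass information to all participants. Henriksen et al. [11] and Kuske [12] establish counterparts for universally bounded channels. These constructions depend on processes comparing the age of their information. Bollig, Fortin, and Gastin [3] study that gossip problem for unbounded channels, where their solution is nondeterministic. The proof above needs no such comparison.

The closest work in technique is that of Adsul, Gastin, Kulkarni, and Weil [1]. They reprove Zielonka's theorem using a logic of nested properties of single timelines, together with deterministic backward paths that name events. Visible properties and addresses are modeled on these two ideas. Their setting has two-way synchronization, and their main step tests addresses for equality. Here information may flow in one direction only, and the main steps are Lemmas 9 and 10.

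*Synthesis beyond universal bounds.* Genest, Kuske, and Muscholl characterize existentially bounded CFMs [8] and separate them from their deterministic variant [9]. Without any bound, Bollig and Leucker [6] show that CFMs cannot be determinized or complemented. Local-choice [10] and controllable-choice [7] specifications have deadlock-free implementations, in which control messages announce choices made in advance. Loop-connected compositional HMSCs [4] reach beyond existential bounds, again with nondeterministic implementations. CFMs without control messages can be determinized process by process, but they are less expressive.

*Learning.* The framework and the first two tests in Theorem 4 come from [5]. That paper provides deterministic hypotheses for universally bounded systems and nondeterministic ones for existentially bounded systems.

## VIII. Conclusion and Future Work

For existentially bounded CFMs, a sink in every loop graph guarantees determinization, and no larger family of loop graphs does. Deterministic synthesis and learning thereby extend to many systems whose channels grow without limit.

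Three questions remain. First, our construction nests many conversions from logic to automata, and the true cost of determinization is unknown. Second, Corollary 1 classifies families of graphs. An individual language with a sinkless loop graph may still have a deterministic CFM, and we do not know whether this is decidable. Third, Lemma 2c) uses the end of the MSC, so infinite behaviors require a further argument.
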